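\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{thm}[propo]{Theorem}
\newtheorem{assumption}[propo]{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\heta}{\widehat{\eta}}
\newcommand{\tW}{\widetilde{W}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\bern}{\mathsf{Bern}}
\newcommand{\unif}{\mathsf{Unif}}
\newcommand{\finite}{\mathsf{finite}}
\newcommand{\asym}{\mathsf{asym}}

\title{\bf A Short Proof of the Validity of GRASP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GRASP test of Javanmard and Mehrabi asks whether a black-box binary classifier $\heta$ lies within a given tolerance of the true conditional probability $\eta$:
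\[
H_0:\ \E\big[D_f\big(\bern(\eta(X))\,\|\,\bern(\heta(X))\big)\big]\le\tau .
\]
Their main theorem bounds the type I error of two decision rules, one at every sample size and the other asymptotically, in both the distribution-free and the model-X settings. We give a self-contained proof of about a page. The original argument computes the law of certain ranks through relative densities and Bernstein polynomials, and then imports a theorem on truncated chi-squared tests. We never compute that law. Symmetry and one convexity inequality place it in the required divergence ball, and a second moment bound gives the finite-sample threshold. The proof allows a lower threshold. It also replaces the density assumptions on the score by the absence of ties, a condition that we show to be necessary.
\end{abstract}

\section{Introduction}

A probabilistic classifier assigns to each feature vector $x$ an estimate $\heta(x)$ of the probability $\eta(x)=\prob(Y=1\mid X=x)$. Accuracy on held-out data says little about how close these two functions are. Javanmard and Mehrabi \cite{JM24} introduced GRASP to test their closeness directly. The test turns each observation into a point of $[0,1]$, ranks a score of that point among the scores of simulated counterfeits, and groups the ranks into $L$ labels. It rejects when the label counts are far from every distribution in an $f$-divergence ball around the uniform one.

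The main theorem of \cite{JM24} (Theorem 3.6, with model-X counterpart Theorem 4.5) states that this test has the advertised size.\footnote{Numbering refers to the revised arXiv version of \cite{JM24}.} Its proof first finds the conditional density of the point in $[0,1]$ and the divergence of that density from uniform. It then writes the label probabilities as integrals of Bernstein polynomials against a relative density. Beta integrals, Jensen's inequality, a change of variables and the data processing inequality lead from this formula to a divergence bound. The calculation is made once for each setting, and the rejection thresholds come from two outside theorems. This suggests a question:

\medskip
\textit{(*) How much must one know about the law of the labels to prove that GRASP is valid?}
\medskip

One fact is enough: \emph{if the responses were drawn from $\heta$, the labels would be uniform.} The procedure is a single random map from an observation to a label. It sends the true law of $(X,Y)$ to the label distribution, it sends the fitted law to the uniform distribution, and a random map cannot increase an $f$-divergence. None of the intermediate laws has to be found.

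We prove the needed case of this last principle in one display, and we prove both threshold bounds directly. Beyond elementary probability and convexity, the only tool is the central limit theorem, used for the asymptotic rule.

\subsection{Related works}

\noindent\textbf{Goodness-of-fit for classifiers.} The proof in \cite{JM24} is the only earlier proof of the theorem that we know of. The procedure and the final step of our argument, that the true label distribution is feasible for the minimization defining the statistic, are taken from there. That paper also notes that the labels are uniform when $\heta=\eta$; our point is that this special case already controls every tolerance $\tau$. Chen and Lei \cite{CL26} view the null as a bound on the distance between two joint laws and draw synthetic responses from $\heta$ to build a different, asymptotically valid test. We use such responses only in the analysis.

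\smallskip
\noindent\textbf{Ranks and data processing.} The monotonicity of $f$-divergences is classical \cite{AS66,Csi67}. Our proof by affine minorants is the usual variational one; compare \cite{NWJ10}. The closest recent result is due to Stein and de Frutos \cite[Section 2]{SdF26}. They bound the divergence of a rank histogram from uniform by the divergence between two laws on the line, and remark that this follows from data processing for a kernel of Bernstein polynomials. Applied to GRASP, their result replaces one link of the original chain. One would still have to merge ranks into labels, average over the features, and pass from the scores back to the Bernoulli laws. Starting the random map at $(X,Y)$ removes these steps along with the polynomials.

\smallskip
\noindent\textbf{Randomization tests.} The point in $[0,1]$ used by GRASP is a randomized probability integral transform, whose uniformity under a correct model is well known \cite{DS96,Rus09}. The ranking scheme comes from \cite{JM21}, which also mentions random tie-breaking. Berrett et al.\ \cite{BWBS20} compare a randomization test with an ideal exchangeable run of itself to obtain robustness in total variation.

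\smallskip
\noindent\textbf{Multinomial testing.} For the finite-sample threshold, \cite{JM24} invokes Balakrishnan and Wasserman \cite[Theorem 2]{BW19}, whose upper bounds are derived with a Poisson sample size. We work at fixed $n$ by separating the diagonal of a quadratic form from its cross terms. This is a standard device. In particular, Kim \cite[Section 4]{Kim20} applies Chebyshev's inequality to the same cross terms, with proportional weights and a threshold given by a trace. We need no trace formula, since dropping the centering bounds the variance well enough. The asymptotic threshold rests on Pearson's theorem \cite{Pea00}, whose usual proof we include.

\subsection{Summary of contributions and organization}

The tools are classical, and the contribution is a shorter route to the full theorem. The results of \cite{JM24} on choosing scores for power are not needed and are not treated here.
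\begin{itemize}
\item Section \ref{sec:problem} states the hypothesis and records two facts about convex functions.
\item Section \ref{sec:df} gives the size guarantee in the distribution-free setting. The threshold $L+\sqrt{2L/\alpha}$ may be lowered to $L+1+\sqrt{L/(2\alpha)}$, and the score need only avoid ties.
\item Section \ref{sec:mx} gives the model-X guarantee, which requires no further calculation.
\item Appendix \ref{sec:proofs} contains all proofs.
\end{itemize}

\subsection{Notation}

We write $[L]=\{1,\dots,L\}$, and $\Delta_L$ is the set of probability vectors on $[L]$. The law $\unif[a,b]$ is a point mass when $a=b$. The $\beta$-quantile of the chi-squared law with $m$ degrees of freedom is $\chi^2_m(\beta)$. We call $Y$ the \emph{response} and keep the word \emph{label} for the element of $[L]$ assigned by the test. All functions are measurable, and each simulation step uses fresh randomness.

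\section{Problem formulation}\label{sec:problem}

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$, where $X\sim\mathcal P_X$ and $Y\mid X\sim\bern(\eta(X))$. The model $\heta:\mathcal X\to[0,1]$ is fixed. Put $\eta_1=\eta$ and $\eta_0=1-\eta$, and define $\heta_1,\heta_0$ likewise. For a convex continuous function $f:[0,\infty)\to\reals$, let
\[
\tau_0=\E\big[D_f\big(\bern(\eta(X))\,\|\,\bern(\heta(X))\big)\big]
=\E\bigg[\sum_{y\in\{0,1\}}\heta_y(X)\,f\Big(\frac{\eta_y(X)}{\heta_y(X)}\Big)\bigg].
\]
As usual, $0f(0/0)=0$, and $0f(a/0)=a\lim_{t\to\infty}f(t)/t$ for $a>0$. Thus $\heta$ may take the values $0$ and $1$. Given $\tau\ge0$, the null hypothesis is
\begin{equation}\label{eq:null}
H_0:\ \tau_0\le\tau .
\end{equation}

Let $\mathcal A_f=\{(s,c): st+c\le f(t)\text{ for all }t\ge0\}$ be the set of affine minorants of $f$. We use two facts:
\begin{align}
f(t)&=\sup_{(s,c)\in\mathcal A_f}(st+c) &&\text{for } t\ge0,\label{eq:sup}\\
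sa+cb&\le b\,f(a/b) &&\text{for }(s,c)\in\mathcal A_f\text{ and }a,b\ge0.\label{eq:minorant}
\end{align}
For $t>0$, a supporting line attains \eqref{eq:sup}. Its intercept is at least $2f(t)-f(2t)$, so letting $t\downarrow0$ gives \eqref{eq:sup} at zero. Inequality \eqref{eq:minorant} is the definition of $\mathcal A_f$ when $b>0$, and follows from $s\le\lim_{t\to\infty} f(t)/t$ when $b=0$. It also shows that the integrand defining $\tau_0$ is bounded below, so $\tau_0\in(-\infty,\infty]$ is well defined.

\section{Distribution-free setting}\label{sec:df}

In this section $\mathcal P_X$ is unknown and arbitrary. The first two subsections recall the test from \cite{JM24}.

\subsection{Test statistic}

Fix a score $T:\mathcal X\times[0,1]\to\reals$ and integers $K\ge1$ and $L\ge2$, and put $M=KL-1$.\footnote{For $L=1$ there is nothing to test: the statistics vanish under the null, the finite-sample rule never rejects, and the asymptotic rule has no degrees of freedom.} Given an observation $(x,y)$, every version of GRASP begins by drawing
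\begin{equation}\label{eq:w}
W\sim\begin{cases}\unif[0,\heta(x)],&y=1,\\ \unif[\heta(x),1],&y=0.\end{cases}
\end{equation}

\begin{alg}[general score]\label{alg:df}
Draw independent counterfeits $\tW_1,\dots,\tW_M\sim\unif[0,1]$. Return the label $\lceil R/K\rceil$, where
\[
R=1+\#\{i\in[M]: T(x,W)\ge T(x,\tW_i)\}.
\]
\end{alg}

\begin{alg}[direct binning]\label{alg:bin}
Return the label $\ell\in[L]$ for which $(\ell-1)/L\le W\le\ell/L$, with any fixed rule at shared endpoints.
\end{alg}

The chosen algorithm is run independently on the $n$ observations. Its output is $\mathbf V=(V_1,\dots,V_L)$, where $V_\ell$ counts the observations that receive label $\ell$.

\subsection{Decision rule}

For $q\in\Delta_L$ define
\[
Q^{\finite}(q)=\frac1n\sum_{\ell=1}^L\frac{(V_\ell-nq_\ell)^2}{q_\ell+1/L},
\qquad
Q^{\asym}(q)=\frac1n\sum_{\ell=1}^L\frac{(V_\ell-nq_\ell)^2}{q_\ell},
\]
where $0/0=0$ and $a/0=\infty$ for $a>0$. The statistics $U^{\finite}_\tau$ and $U^{\asym}_\tau$ are the respective minima of these functions over
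\[
\mathcal U_\tau=\Big\{q\in\Delta_L:\ \frac1L\sum_{\ell=1}^Lf(Lq_\ell)\le\tau\Big\}.
\]
At level $\alpha\in(0,1)$, the two rules are
\begin{equation}\label{eq:rules}
\Phi^{\finite}=\mathbb I\Big\{U^{\finite}_\tau\ge L+\sqrt{2L/\alpha}\Big\},
\qquad
\Phi^{\asym}=\mathbb I\Big\{U^{\asym}_\tau\ge\chi^2_{L-1}(1-\alpha)\Big\},
\end{equation}
with the value $1$ meaning rejection.

\subsection{Size of the test}

Algorithm \ref{alg:bin} needs no assumption. For Algorithm \ref{alg:df} we ask that counterfeits do not tie.

\begin{assumption}\label{ass:df}
If $X\sim\mathcal P_X$ and $\tW_1,\tW_2\sim\unif[0,1]$ are independent, then $T(X,\tW_1)\ne T(X,\tW_2)$ almost surely.
\end{assumption}

The proof in \cite{JM24} relies on Assumption 3.3 of that paper. Among other things, it requires $T(X,\tW_1)$ to have a density given $X$, and so it implies ours.

Let $k_\ell(x,y)$ be the probability that the algorithm returns $\ell$ on input $(x,y)$. These numbers are nonnegative, sum to one over $\ell$, and do not depend on $\eta$. We need just one more property of them.

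\begin{propo}\label{prop:uniform}
For Algorithm \ref{alg:df} under Assumption \ref{ass:df}, and for Algorithm \ref{alg:bin},
\begin{equation}\label{eq:uniform}
\E\Big[\sum_{y}\heta_y(X)\,k_\ell(X,y)\Big]=\frac1L\qquad\text{for all }\ell\in[L].
\end{equation}
\end{propo}

This is a consequence of symmetry (Section \ref{pf:uniform}). Convexity turns it into the divergence bound of \cite[Theorem 3.5]{JM24}.

\begin{thm}\label{thm:ball}
For any labeling procedure satisfying \eqref{eq:uniform}, the vector $\mathbf V$ is multinomial, and its probability vector $p$ obeys
\[
\frac1L\sum_{\ell=1}^Lf(Lp_\ell)\le\tau_0 .
\]
\end{thm}

Section \ref{pf:ball} has the proof. Under the null, then, $p\in\mathcal U_\tau$, and it remains to bound the two objectives at this one point.

\begin{propo}\label{prop:tail}
Let $\mathbf V$ be multinomial with $n$ trials and any probability vector $p\in\Delta_L$. Then
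\begin{itemize}
\item[(a)] $\prob\big(Q^{\finite}(p)\ge L+1+\sqrt{L/(2\alpha)}\,\big)\le\alpha$ for every $n\ge1$;
\item[(b)] $\limsup_{n\to\infty}\prob\big(Q^{\asym}(p)\ge\chi^2_{L-1}(1-\alpha)\big)\le\alpha$.
\end{itemize}
\end{propo}

Both parts are proved in Section \ref{pf:tail}. We arrive at the main theorem, \cite[Theorem 3.6]{JM24}.

\begin{thm}[distribution-free]\label{thm:size}
Let $\mathbf V$ come from Algorithm \ref{alg:df} under Assumption \ref{ass:df}, or from Algorithm \ref{alg:bin}. If the null hypothesis \eqref{eq:null} holds, then
\[
\prob(\Phi^{\finite}=1)\le\alpha\quad\text{for every }n\ge1,
\qquad
\limsup_{n\to\infty}\prob(\Phi^{\asym}=1)\le\alpha .
\]
The first bound remains true if the threshold of $\Phi^{\finite}$ is lowered to $L+1+\sqrt{L/(2\alpha)}$.
\end{thm}

The deduction is in Section \ref{pf:size}. For $L=50$ and $\alpha=0.1$, the threshold drops from about $81.6$ to about $66.8$.

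\subsection{Choice of the score function}

Theorem 3.6 of \cite{JM24} does not repeat the density assumption in its statement, although its proof uses it. Some condition on the score is needed, and Assumption \ref{ass:df} is the weakest possible.

\begin{propo}\label{prop:ties}
Consider Algorithm \ref{alg:df}.
\begin{itemize}
\item[(a)] If the rank is computed with ties broken uniformly at random, Theorem \ref{thm:size} holds for every score $T$.
\item[(b)] Suppose the rank is computed as stated and Assumption \ref{ass:df} fails. Take $\eta=\heta$, $\tau=0$ and $f(t)=|t-1|/2$. Then the null is true, but both rules reject with probability tending to one.
\end{itemize}
\end{propo}

This proposition, proved in Section \ref{pf:ties}, plays no part in the proof of the main theorem.

\section{Model-X setting}\label{sec:mx}

When $\mathcal P_X$ is known, the counterfeits can be given features of their own.

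\subsection{Test statistic and decision rule}

\begin{alg}[model-X]\label{alg:mx}
Given $(x,y)$, draw $W$ as in \eqref{eq:w} and independent pairs $(\tX_i,\tW_i)\sim\mathcal P_X\times\unif[0,1]$ for $i\in[M]$. Return the label $\lceil R/K\rceil$, where
\[
R=1+\#\{i\in[M]: T(x,W)\ge T(\tX_i,\tW_i)\}.
\]
\end{alg}

The counts $\mathbf V$ and the rules \eqref{eq:rules} are formed as before.

\subsection{Size of the model-X test}

\begin{assumption}\label{ass:mx}
For $(\tX,\tW)\sim\mathcal P_X\times\unif[0,1]$, the law of $T(\tX,\tW)$ has no atoms.
\end{assumption}

This follows from \cite[Assumption 4.2]{JM24}, which requires that law to have a density. The next statement therefore contains \cite[Theorems 4.4 and 4.5]{JM24}.

\begin{thm}[model-X]\label{thm:mx}
Under Assumption \ref{ass:mx}, Algorithm \ref{alg:mx} satisfies \eqref{eq:uniform}, and the conclusions of Theorems \ref{thm:ball} and \ref{thm:size} hold for its output.
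\end{thm}

See Section \ref{pf:mx} for the proof.

\begin{thebibliography}{BWBS20}

\bibitem[AS66]{AS66} S.~M. Ali and S.~D. Silvey. A general class of coefficients of divergence of one distribution from another. \emph{J. R. Stat. Soc. Ser. B}, 28:131--142, 1966.

\bibitem[BW19]{BW19} S. Balakrishnan and L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.}, 47:1893--1927, 2019. arXiv:1706.10003.

\bibitem[BWBS20]{BWBS20} T.~B. Berrett, Y. Wang, R.~F. Barber and R.~J. Samworth. The conditional permutation test for independence while controlling for confounders. \emph{J. R. Stat. Soc. Ser. B}, 82:175--197, 2020. arXiv:1807.05405.

\bibitem[CL26]{CL26} Y. Chen and J. Lei. Evaluating black-box classifiers via stable adaptive two-sample inference. arXiv:2604.05470, 2026.

\bibitem[Csi67]{Csi67} I. Csisz\'ar. Information-type measures of difference of probability distributions and indirect observations. \emph{Studia Sci. Math. Hungar.}, 2:299--318, 1967.

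\bibitem[DS96]{DS96} P.~K. Dunn and G.~K. Smyth. Randomized quantile residuals. \emph{J. Comput. Graph. Statist.}, 5:236--244, 1996.

\bibitem[JM21]{JM21} A. Javanmard and M. Mehrabi. Pearson chi-squared conditional randomization test. arXiv:2111.00027, 2021.

\bibitem[JM24]{JM24} A. Javanmard and M. Mehrabi. GRASP: a goodness-of-fit test for classification learning. \emph{J. R. Stat. Soc. Ser. B}, 86:215--245, 2024. arXiv:2209.02064.

\bibitem[Kim20]{Kim20} I. Kim. Multinomial goodness-of-fit based on $U$-statistics: high-dimensional asymptotic and minimax optimality. \emph{J. Statist. Plann. Inference}, 205:74--91, 2020. arXiv:1812.08924.

\bibitem[NWJ10]{NWJ10} X. Nguyen, M.~J. Wainwright and M.~I. Jordan. Estimating divergence functionals and the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory}, 56:5847--5861, 2010.

\bibitem[Pea00]{Pea00} K. Pearson. On the criterion that a given system of deviations from the probable in the case of a correlated system of variables is such that it can be reasonably supposed to have arisen from random sampling. \emph{Philos. Mag.}, 50:157--175, 1900.

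\bibitem[R\"us09]{Rus09} L. R\"uschendorf. On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference}, 139:3921--3927, 2009.

\bibitem[SdF26]{SdF26} V. Stein and J.~M. de Frutos. Approximating $f$-divergences with rank statistics. arXiv:2601.22784, 2026.

\end{thebibliography}

\appendix
\section{Proofs of theorems and propositions}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:uniform}}\label{pf:uniform}

The left side of \eqref{eq:uniform} is the probability of label $\ell$ when the algorithm is run on $(X,Y')$, where $Y'\mid X\sim\bern(\heta(X))$. In that run, each of the two intervals in \eqref{eq:w} is chosen with probability equal to its length. Hence $W$ is uniform on $[0,1]$ and independent of $X$, which settles Algorithm \ref{alg:bin}.

In Algorithm \ref{alg:df}, the $KL$ scores are then exchangeable, and they are almost surely distinct by Assumption \ref{ass:df}. So $R$ is uniform on $[KL]$ and $\lceil R/K\rceil$ is uniform on $[L]$. \qed

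\subsection{Proof of Theorem \ref{thm:ball}}\label{pf:ball}

The $n$ labels are independent and identically distributed, so $\mathbf V$ is multinomial with
\[
p_\ell=\E\Big[\sum_y\eta_y(X)\,k_\ell(X,y)\Big].
\]
Pick $(s_\ell,c_\ell)\in\mathcal A_f$ for each $\ell$. Using first \eqref{eq:uniform}, and then \eqref{eq:minorant} with $\sum_\ell k_\ell=1$, we get
\begin{align*}
\frac1L\sum_\ell\big(s_\ell Lp_\ell+c_\ell\big)
&=\E\Big[\sum_y\sum_\ell k_\ell(X,y)\big(s_\ell\,\eta_y(X)+c_\ell\,\heta_y(X)\big)\Big]\\
&\le\E\Big[\sum_y\heta_y(X)\,f\Big(\frac{\eta_y(X)}{\heta_y(X)}\Big)\Big]=\tau_0 .
\end{align*}
Take the supremum over each pair $(s_\ell,c_\ell)$ and apply \eqref{eq:sup}. \qed

\subsection{Proof of Proposition \ref{prop:tail}}\label{pf:tail}

(a) Give $\reals^L$ the inner product $\langle u,v\rangle=\sum_\ell u_\ell v_\ell/(p_\ell+1/L)$. Write $\mathbf V=\xi_1+\dots+\xi_n$, where $\xi_1,\xi_2,\dots$ are independent and equal the $\ell$-th standard basis vector with probability $p_\ell$. With $Z_j=\xi_j-p$,
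\[
Q^{\finite}(p)=\frac1n\Big\|\sum_{j=1}^nZ_j\Big\|^2=\frac1n\sum_{j=1}^n\|Z_j\|^2+S,
\qquad S=\frac2n\sum_{i<j\le n}\langle Z_i,Z_j\rangle .
\]
Since $\langle\xi_j,p\rangle\ge0$, we have $\|Z_j\|^2\le\|\xi_j\|^2+\|p\|^2\le L+1$. Thus $Q^{\finite}(p)\le L+1+S$.

The product of two different terms of $S$ has mean zero, because some centered vector $Z_j$ occurs in it exactly once. Hence $\E[S^2]\le2\,\E[\langle Z_1,Z_2\rangle^2]$. A variance is at most a second moment, so $\E[\langle Z_j,v\rangle^2]\le\E[\langle\xi_j,v\rangle^2]$ for every fixed $v$. Applying this to each argument in turn, conditionally on the other, gives
\[
\E[S^2]\le2\,\E\big[\langle\xi_1,\xi_2\rangle^2\big]
=2\sum_\ell\frac{p_\ell^2}{(p_\ell+1/L)^2}
\le2\sum_\ell\frac{Lp_\ell}{4}=\frac L2,
\]
where we used $(p_\ell+1/L)^2\ge4p_\ell/L$. By Chebyshev's inequality, $\prob\big(S\ge\sqrt{L/(2\alpha)}\,\big)\le\alpha$.

\medskip
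(b) A label with $p_\ell=0$ almost surely never occurs and contributes nothing. On the other $m\le L$ labels, the central limit theorem shows that $\big((V_\ell-np_\ell)/\sqrt{np_\ell}\,\big)_\ell$ converges in law to a centered Gaussian vector with covariance $I-uu^{\mathsf T}$, where $u_\ell=\sqrt{p_\ell}$. This matrix is an orthogonal projection of rank $m-1$. So $Q^{\asym}(p)$ converges in law to a sum of $m-1\le L-1$ squares of independent standard Gaussians. Such a sum lies in the closed set $[\chi^2_{L-1}(1-\alpha),\infty)$ with probability at most $\alpha$, which gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:size}}\label{pf:size}

Under the null, Proposition \ref{prop:uniform} and Theorem \ref{thm:ball} give $p\in\mathcal U_\tau$. Therefore $U^{\finite}_\tau\le Q^{\finite}(p)$ and $U^{\asym}_\tau\le Q^{\asym}(p)$. Proposition \ref{prop:tail} now gives the asymptotic bound, and the finite-sample bound at the lower threshold. The original threshold is covered because $L\ge2$ implies
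\[
1+\sqrt{L/(2\alpha)}\le2\sqrt{L/(2\alpha)}=\sqrt{2L/\alpha}.
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:ties}}\label{pf:ties}

(a) In the run on $(X,Y')$ of Section \ref{pf:uniform}, the scores are exchangeable for every $T$. The rank $R^*$ with random tie-breaking is therefore uniform on $[KL]$. This gives \eqref{eq:uniform}, the only property of the algorithm used afterwards.

\medskip
(b) As $\eta=\heta$, the scores are independent and identically distributed given $X$. Since Assumption \ref{ass:df} fails, their conditional law has an atom with positive probability, and so all $KL$ scores coincide with positive probability. We always have $R^*\le R$, and the event $\{R^*=1,\ R=KL\}$ has positive probability. Consequently
\[
p_1=\prob(R\le K)<\prob(R^*\le K)=1/L .
\]
For this $f$, the set $\mathcal U_0$ contains only the uniform vector. By the law of large numbers, $U^{\finite}_0/n$ and $U^{\asym}_0/n$ converge to positive constants, while the thresholds do not depend on $n$. \qed

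\subsection{Proof of Theorem \ref{thm:mx}}\label{pf:mx}

Run Algorithm \ref{alg:mx} on $(X,Y')$ as in Section \ref{pf:uniform}. Then $(X,W)\sim\mathcal P_X\times\unif[0,1]$, so the $KL$ scores are independent and identically distributed. They are almost surely distinct by Assumption \ref{ass:mx}. Hence $R$ is uniform on $[KL]$ and \eqref{eq:uniform} holds. Sections \ref{pf:ball}--\ref{pf:size} use nothing else about the algorithm. \qed

\end{document}
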